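# On Scalar Adaptivity in Sequential Zeroth-Order Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much one adaptive step size can achieve when zeroth-order (ZO) methods fine-tune a low-rank adapter on a sequence of tasks. Dbouk et al. (2026) argue that in high dimension a single scalar, as in their optimizer MEAZO, captures the useful part of adaptivity. We study a rank-$r$ adapter of an $m\times n$ matrix with a fixed aspect ratio $n/m>1$. From a warm start, it must solve $K$ least-squares tasks whose successive targets are close but have different row spaces. Perturbations are Gaussian with vanishing radius, and there is no momentum or weight decay. We take $K\ge r^2$ large, and $n$ polynomially larger than $K$ and the number of queries per step.

In this setting, ZO-SGD with its best constant step size needs $\Theta(nK^2)$ queries. The best scalar-adaptive rule needs $\Theta(nK^2/\log K)$, even with unlimited memory and knowledge of all targets. Two constant step sizes, one per factor and in the ratio $n/m$, need only $O(rnK)$.

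## 1. Introduction

ZO methods fine-tune a model from forward passes alone (Malladi et al., 2023). They are often combined with low-rank adaptation (LoRA; Hu et al., 2022), which writes a weight update as a product $BA$ of two thin matrices.

Dbouk et al. (2026) ask what adaptivity adds to such methods. They show that the expected squared ZO gradient is nearly the same in every coordinate in high dimension. They therefore propose MEAZO, which replaces Adam's second-moment vector with one scalar. In their single-task LoRA experiments, MEAZO, ZO-Adam and tuned ZO-SGD perform alike. Their intended application is on-device personalization.

This leaves two questions. How much could a better scalar rule gain over tuned ZO-SGD? And is anything lost by giving all coordinates the same step size?

We answer both for a simple model of repeated personalization, in which one rectangular adapter solves $K$ least-squares tasks in turn. We use exact directional derivatives along $q$ Gaussian directions per step, with no momentum or weight decay. Fix $n/m>1$, let $K\ge r^2$ be large, and let $n\gtrsim K^2(q+r+\log n)$. For the task sequences of Definition 2.1 and the warm start of Assumption 4.1, we prove the following.

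| Step sizes | Queries for $K$ tasks |
|---|---|
| One, constant and optimally tuned | $\Theta(nK^2)$ |
| One, adapted by the best possible rule | $\Theta(nK^2/\log K)$ |
| Two, both constant | $O(rnK)$ |

The main result is the lower bound in the second row. It covers MEAZO with any hyperparameters and any schedule, and it places no restriction on the sizes or signs of the steps. Its cause is that every step enlarges one factor relative to the other, so that solving a task quickly makes later tasks harder.

The third row uses the same isotropic gradient estimate, multiplied by a fixed diagonal matrix of condition number $n/m$. That number may be arbitrarily close to one. Thus homogeneous second moments do not imply that one step size suffices.

## 2. Problem Setup and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The parameters are $x=(A,B)\in\mathbb R^d$, where $A\in\mathbb R^{r\times n}$, $B\in\mathbb R^{m\times r}$ and $d=r(n+m)$. We set
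$$W=BA,\qquad \rho=n/m>1,\qquad k=n-m,\qquad \iota=q+r+\log n .$$
Positive constants $c,C$ depend only on $\rho$ and may change from line to line. The constants $K_0$ and $C_0$ are sufficiently large in terms of $\rho$.

**Setup.** Each task asks the adapter to respond to an input direction that the preceding task ignored.

**Definition 2.1 (Task Sequence).** A task sequence consists of rank-$r$ matrices $W_0^*,\dots,W_K^*$ with nonzero singular values in $[1,2]$. For each $j\ge1$ there must be a unit vector $e_j$ such that
$$\|W_j^*-W_{j-1}^*\|_F\le\tfrac12,\qquad W_{j-1}^*e_j=0,\qquad \|W_j^*e_j\|\ge\tfrac14 .$$

For example, take a rank-$r$ matrix with unit singular values and rotate one right singular vector out of its row space by $0.4$ radians. Alternating between the two matrices gives a task sequence.

Let $t_0=0$. From time $t_{j-1}$ on, the objective is
$$f(x)=\tfrac12\|BA-W_j^*\|_F^2 .$$
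Task $j$ ends at the first time $t_j>t_{j-1}$ with $\|W_{t_j}-W_j^*\|_F\le1/100$. If there is no such time, then $t_j=\dots=t_K=\infty$.

**ZO Optimization.** Let $\mathcal F_t$ contain the whole past, the current objective and any private randomness of the method. Let $g_t$ be the gradient of the current objective at $x_t$. Step $t$ draws independent directions $u_{t,1},\dots,u_{t,q}\sim\mathcal N(0,I_d)$ and observes the projected gradients
$$s_{t,i}=\lim_{\varepsilon\to0}\frac{f(x_t+\varepsilon u_{t,i})-f(x_t-\varepsilon u_{t,i})}{2\varepsilon}=\langle u_{t,i},g_t\rangle .$$
This is the limit used in Proposition 3.1 of Dbouk et al. Each $s_{t,i}$ counts as one query, so the total cost is $qt_K$.

**Definition 2.2 (Scalar Rule).** Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $s_t=(s_{t,1},\dots,s_{t,q})$. A scalar rule is an update
$$x_{t+1}=x_t-\sum_{i=1}^q a_{t,i}u_{t,i}$$
in which $a_t\in\mathbb R^q$ is $\mathcal G_t$-measurable.

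ZO-SGD has $a_t=\eta s_t/q$. MEAZO has $a_t=\eta s_t/(q(\sqrt{\hat v_t}+\zeta))$, where $\hat v_t$ is a moving average of $(q^{-1}\sum_i s_{t,i})^2$. The definition also allows any clipping or reweighting of the projected gradients, and rules that know $x_t$ and all targets. It does not cover momentum, weight decay or ZO-Adam.

## 3. Scalar Adaptivity and Imbalance

Put $\alpha_t=\|a_t\|$ and $u_t=(U_t^A,U_t^B)=\alpha_t^{-1}\sum_i a_{t,i}u_{t,i}$, with $u_t=u_{t,1}$ if $\alpha_t=0$. We treat one and two step sizes together through the update
$$A_{t+1}=A_t-\alpha_tU_t^A,\qquad B_{t+1}=B_t-\mu\alpha_tU_t^B,\qquad \mu\in\{1,\rho\}. \tag{1}$$
Scalar rules have $\mu=1$. Define
$$M_t^{(\mu)}=A_tA_t^\top-\mu^{-1}B_t^\top B_t,\qquad S_t=\sum_{s<t}\alpha_s^2,\qquad \lambda_t=1+kS_t .$$
The corresponding gradient flow conserves the *imbalance* $M^{(\mu)}$ (Arora et al., 2018; Du et al., 2018). Noise is known to break this law (Ziyin et al., 2024; Ke et al., 2024). We need a pathwise version that holds for arbitrary adaptive steps.

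**Proposition 3.1 (Imbalance).** Let $n\ge C_0\iota$ and fix $\Gamma\ge1$. Run (1) on any differentiable, $\mathcal F_t$-measurable losses of $W$. With probability at least $1-2n^{-2}$,
$$\big\|M_t^{(\mu)}-M_0^{(\mu)}-(n-\mu m)S_tI\big\|\le C\sqrt{\Gamma\iota/n}\;\lambda_t$$
for every $t\le n^2$ such that $\|A_s\|^2,\|B_s\|^2\le\Gamma\lambda_s$ for all $s<t$.

The proof is in Appendix C.1. The proposition suggests the following picture, which Appendix C.2 makes rigorous.

Under a scalar rule, $A$ has size $\sqrt{\lambda_t}$, so near a target $B$ has size $1/\sqrt{\lambda_t}$. With $q=1$, a step turns the row space of $A$ towards $e_j$ by about $\alpha_t/\sqrt{\lambda_t}$. It also raises $\log\lambda_t$ by about $k\alpha_t^2/\lambda_t$. Hence a task solved in $T$ steps raises $\log\lambda_t$ by at least order $n/T$.

Once $\lambda_t$ exceeds a fixed power of $K$, any step large enough to turn $A$ overwhelms $B$. The $K$ tasks must therefore share a total increase of $O(\log K)$, which forces $T\gtrsim nK/\log K$.

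## 4. One and Two Step Sizes

**Design Intuition.** A scalar rule should spread the allowed increase of $\log\lambda_t$ evenly over the tasks. This calls for a step size proportional to $\lambda_t$, which grows during training. With two step sizes, the choice $\mu=\rho$ removes the drift in Proposition 3.1.

**Update Rule.** We use three instances of (1), all with $q=1$ and $a_t=\eta_ts_t$. Here $h\in(0,1)$ is a sufficiently small constant depending only on $\rho$.

- **(a) One constant step size:** $\mu=1$ and $\eta_t=1/(nK)$.
- **(b) One adaptive step size:** $\mu=1$ and $\eta_t=\lambda_t\log K/(320nK)$. Like MEAZO, this stores one scalar, updated by $\lambda_{t+1}=\lambda_t+k\eta_t^2s_t^2$.
- **(c) Two constant step sizes:** $\mu=\rho$ and $\eta_t=h/d$.

### 4.1 Theoretical Guarantees

**Assumption 4.1 (Warm Start).** $\|W_0-W_0^*\|_F\le1/100$ and $I\preceq M_0^{(1)}\preceq2I$.

The second condition holds if $B$ starts at zero, $A$ starts with orthonormal rows, and task $0$ is learned by gradient flow.

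**Assumption 4.2 (High Dimension).** $K\ge\max\{K_0,r^2\}$ and $n\ge C_0K^2\iota$.

**Theorem 4.3 (Every Scalar Rule).** Under Assumptions 4.1 and 4.2, for every task sequence and every scalar rule, with probability at least $1-1/n$,
$$qt_K\ge c\,\frac{nK^2}{\log K}. \tag{2}$$
Suppose instead that the objectives are arbitrary differentiable, $\mathcal F_t$-measurable functions of $W$, while tasks end by the same criterion. Then, with the same probability, either (2) holds or $\|W_t\|>K$ for some $t<t_K$.

The second statement includes stochastic and non-convex losses. For a constant step size the logarithm disappears.

**Theorem 4.4 (Tuned ZO-SGD).** Under Assumptions 4.1 and 4.2, for every task sequence and every constant $\eta>0$, ZO-SGD satisfies $qt_K\ge c\,nK^2$ with probability at least $1-1/n$.

**Theorem 4.5 (Upper Bounds).** Under Assumptions 4.1 and 4.2, for every task sequence, methods (a), (b) and (c) satisfy, respectively,
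$$t_K\le C\,nK^2,\qquad t_K\le C\,\frac{nK^2}{\log K},\qquad t_K\le C\,rnK,$$
each with probability at least $1-1/n$.

The proofs are in Appendices C.2–C.4. Together they give the comparison announced in the introduction.

**Corollary 4.6 (Value of Scalar Adaptivity).** Under Assumptions 4.1 and 4.2, measure a method by the number of queries it needs to finish all tasks with probability at least $1/2$. On every task sequence, the best scalar rule improves on the best constant-step ZO-SGD by a factor $\Theta(\log K)$. Method (c) improves on every scalar rule, including MEAZO, by a factor $\Omega(K/(r\log K))$.

**Remark 4.7 (Larger Models and Grouping).** The second statement of Theorem 4.3 also holds when other parameters are trained along with the adapter. In the proof, one pads the adapter's vectors with zeros. It thus covers Grouped MEAZO when $A$ and $B$ share a block, as they do when blocks are decoder layers. The perturbations of the other blocks are then included in $\mathcal F_t$.

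**Remark 4.8 (Finite Differences).** Fix a method whose coefficients depend continuously on its observations, such as (a)–(c), ZO-SGD, or MEAZO with $\zeta>0$. On the least-squares tasks, its first $n^2$ finite-difference iterates converge to those above as $\varepsilon\to0$, unless a residual norm tested for completion equals $1/100$ exactly. That event has probability zero, because after a nonzero step the squared residual is a nonconstant polynomial in the Gaussian vector $w_t$ of (3). The bounds therefore hold for all sufficiently small $\varepsilon$, with probability at least $1-2/n$. We do not quantify this threshold.

## 5. Discussion and Future Work

Related work is discussed in Appendix A. In our model, the finding of Dbouk et al. that scalar adaptivity does not speed up tuned ZO-SGD is correct up to a factor of order exactly $\log K$. Sharing one step size across coordinates costs a polynomial factor. The ratio that removes this cost is determined by the shape of the adapter, and needs no gradient statistics.

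These results do not contradict their second-moment formula or their single-task experiments. Our constants are not optimized, and we make no numerical claim about language models.

We leave open square adapters, a lower bound for ZO-Adam itself, and the best dependence on $r$ in method (c). Weight decay, explicit rebalancing and a large smoothing radius all act on the imbalance directly, so they may also avoid the quadratic cost.

## A. Related Work

### A.1 Limits of Zeroth-Order Methods

Lower bounds linear in the dimension are known for stochastic two-point oracles (Duchi et al., 2015) and for isotropic direct search (Jägersküpper, 2008). They concern a single objective. Applied task by task, bounds of this kind grow only linearly in $K$. We know of no earlier superlinear lower bound for sequential ZO fine-tuning.

Song et al. (2026) characterize the mean-square stability of ZO methods with fixed hyperparameters on quadratics. Wang et al. (2026) show that first-order LoRA-SGD can diverge in expectation under finite-variance noise, for any predictable positive step sizes. Our least-squares tasks have no sampling noise.

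### A.2 Imbalance and Plasticity

The mean drift in Proposition 3.1 is the isotropic case of the Noether flow of Ziyin et al. (2024). Ziyin et al. (2023) observe that injected noise diffuses along the rescaling symmetry. Ke et al. (2024) show that Langevin dynamics with one noise scale for both layers does not preserve the imbalance in expectation. The cancellation in method (c) is in the same spirit. Zhang et al. (2025) show that a positive smoothing radius balances two equal-sized factors as the step size vanishes, which is the opposite limit to ours. Our contribution is the query complexity that follows from the drift for all scalar rules.

Separate step sizes for the two factors appear in first-order LoRA+ (Hayou et al., 2024), where they are motivated by width scaling. Castin et al. (2026) use balancing to improve conditioning. Growing step sizes that offset norm growth, as in method (b), appear in Li and Arora (2020). Loss of plasticity, and its link to growing weights, are documented by Dohare et al. (2024) and Lyle et al. (2024).

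## B. General Definitions and Lemmas

Let $\hat g_t=g_t/\|g_t\|$, with $\hat g_t=0$ if $g_t=0$, and let $z_t=\langle u_t,\hat g_t\rangle$. The variables $\alpha_t$, $z_t$ and $\lambda_{t+1}$ are $\mathcal G_t$-measurable. Given $\mathcal F_t$, the components of the $u_{t,i}$ orthogonal to $g_t$ are independent of $s_t$. Therefore
$$u_t=z_t\hat g_t+w_t,\qquad w_t\mid\mathcal G_t\sim\mathcal N(0,I-\hat g_t\hat g_t^\top). \tag{3}$$
Let $\Pi_t$ project onto the row space of $A_t$, and $P_t$ onto the column space of $B_t$. We write $e$ for the vector $e_j$ of the current task. After time $t_K$ we keep the last task and set $\alpha_t=0$.

**Lemma B.1 (Gaussian Estimates).** Let $n\ge C_0\iota$. Each statement below holds with probability at least $1-n^{-2}$, simultaneously for all $t\le n^2$ and all intervals $\mathcal I$ of such times.

- **(G1)** For a given $\mathcal F_t$-measurable sequence with $\|\nu_t\|\le1$,
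$$\langle u_t,\nu_t\rangle^2\le C\iota,\qquad \sum_{s<t}\langle u_s,\nu_s\rangle^2\le2qt+C\iota .$$
- **(G2)** The $r$ singular values of $U_t^A$ and of $U_t^A(I-\Pi_t)$ lie within $C\sqrt\iota$ of $\sqrt n$. Those of $U_t^B$ and of $(I-P_t)U_t^B$ lie within $C\sqrt\iota$ of $\sqrt m$. Both $\|U_t^A\Pi_t\|$ and $\|U_t^A(I-\Pi_t)e\|$ are at most $C\sqrt\iota$.
- **(G3)** For a given $\mathcal G_t$-measurable sequence $\nu_t$ and a given $\theta>0$,
$$\sum_{t\in\mathcal I}\langle w_t,\nu_t\rangle\le\theta\sum_{t\in\mathcal I}\|\nu_t\|^2+C\iota/\theta .$$

*Proof.* For (G1), Cauchy–Schwarz gives $\langle u_t,\nu_t\rangle^2\le\sum_i\langle u_{t,i},\nu_t\rangle^2$. Hence $\mathbb E[\exp(\langle u_t,\nu_t\rangle^2/4)\mid\mathcal F_t]\le\exp(q/2)$. For (G3), by (3), the exponential of $\sum_{t\in\mathcal I}(2\theta\langle w_t,\nu_t\rangle-2\theta^2\|\nu_t\|^2)$ has mean at most one. In both cases, Markov's inequality and a union bound finish the proof.

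For (G2), take an independent $z_t'\sim\mathcal N(0,1)$. Then $w_t+z_t'\hat g_t$ is standard Gaussian given $\mathcal G_t$. By the argument for (G1), it lies within $C\sqrt\iota$ of $u_t$. The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+\tau$ of $\sqrt a$, with probability at least $1-2\exp(-\tau^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $\tau=C\sqrt\iota$, noting that $\Pi_t$ and $P_t$ have rank at most $r\le\iota$. ∎

Each proof below uses a bounded number of these events and works on their intersection. We record three elementary facts.

First, (G2) gives
$$\|U_t^A\|_F^2+\|U_t^B\|_F^2\le2d,\qquad \|U_t^BU_t^A\|_F\le d,\qquad \|(I-P_t)U_t^B\|_F^2\ge mr/2. \tag{4}$$
Second, if $AA^\top\succeq aI$ with $a>0$, then
$$\|B\|^2\le\|W\|^2/a,\qquad \|B\|_F^2\le\|W\|_F^2/a. \tag{5}$$
Third, the change in $W$ is
$$\Delta_t:=W_{t+1}-W_t=-\alpha_t(\mu U_t^BA_t+B_tU_t^A)+\mu\alpha_t^2U_t^BU_t^A. \tag{6}$$

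## C. Omitted Proofs and Derivations

### C.1 Proof of Proposition 3.1

Fix a unit vector $v\in\mathbb R^r$ and let $J_t=(vv^\top A_t,\,-B_tvv^\top)$. If $G$ is the gradient of the loss with respect to $W$, then $g_t=(B_t^\top G,\,GA_t^\top)$. Consequently
$$\langle g_t,J_t\rangle=\langle G,B_tvv^\top A_t\rangle-\langle G,B_tvv^\top A_t\rangle=0 .$$
Expanding (1) and using (3),
$$v^\top\big(M_{t+1}^{(\mu)}-M_t^{(\mu)}\big)v=-2\alpha_t\langle w_t,J_t\rangle+\alpha_t^2\big(\|(U_t^A)^\top v\|^2-\mu\|U_t^Bv\|^2\big).$$
By (G2), the last bracket is within $C\sqrt{n\iota}$ of $n-\mu m$. The accumulated error from this term is at most $C\sqrt{n\iota}\,S_t\le C\sqrt{\iota/n}\,\lambda_t$.

For the other term, let $X_t=-2\alpha_t\langle w_t,J_t\rangle$ if $\|A_t\|^2,\|B_t\|^2\le\Gamma\lambda_t$, and let $X_t=0$ otherwise. Given $\mathcal G_t$, this variable is centered Gaussian with variance at most $8\Gamma\lambda_t\alpha_t^2$. Set
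$$Q_t=\lambda_t^{-1}\sum_{s<t}X_s,\qquad \pi_t=k\alpha_t^2/\lambda_{t+1}\in[0,1).$$
Then $Q_{t+1}=(1-\pi_t)Q_t+X_t/\lambda_{t+1}$, and the last term has conditional variance at most $8\Gamma\pi_t/k$. For $\theta=\pm\sqrt{k\iota/\Gamma}$, convexity gives
$$\mathbb E[\exp(\theta Q_{t+1})\mid\mathcal G_t]\le\exp\big((1-\pi_t)\theta Q_t+4\pi_t\iota\big)\le\exp(\theta Q_t)+\exp(4\iota).$$
Thus $\mathbb E\exp(\theta Q_t)\le1+t\exp(4\iota)$.

Take a $1/4$-net of the unit sphere of $\mathbb R^r$ with at most $9^r$ points. By Markov's inequality, with probability at least $1-n^{-2}$ we have $|Q_t|\le C\sqrt{\Gamma\iota/n}$ for all $t\le n^2$ and all $v$ in the net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. ∎

### C.2 Proof of Theorem 4.3

We may restrict attention to outcomes with $qt_K\le nK^2$, since otherwise (2) holds. All sums below run over steps $t<t_K$. Assumption 4.2 makes $K^2\iota/n$ smaller than any constant we need. By (G1),
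$$Z:=\sum_t z_t^2\le2qt_K+C\iota\le3nK^2. \tag{7}$$
The first three lemmas hold for arbitrary losses.

**Lemma C.1 (Spectrum of $A$).** With $\Gamma=CK^2$, for all $t\le t_K$,
$$\tfrac12\lambda_tI\preceq A_tA_t^\top\preceq\Gamma\lambda_tI. \tag{8}$$

*Proof.* By (4), $\|x_{s+1}\|^2\le\|x_s\|^2+2\alpha_s|\langle u_s,x_s\rangle|+2d\alpha_s^2$. Let $X=\max_{s\le t}\|x_s\|$. Apply (G1) to $x_s/\|x_s\|$ and use Cauchy–Schwarz to obtain
$$X^2\le\|x_0\|^2+2X\sqrt{3nK^2S_t}+2dS_t .$$
Assumption 4.1 and (5) give $\|x_0\|^2\le Cr$. Hence $X^2\le CK^2\lambda_t$, which proves the upper bound.

It also verifies the hypothesis of Proposition 3.1, whose error term is then at most $\lambda_t/2$. So $A_tA_t^\top\succeq M_t^{(1)}\succeq\frac12\lambda_tI$. ∎

Define the relative step and the overlap with the new input direction by
$$\delta_t=\alpha_t/\sqrt{\lambda_t},\qquad p_t=\|\Pi_te\| .$$
Note that $\lambda_{t+1}=\lambda_t(1+k\delta_t^2)$. When comparing $p_t$ with $p_{t+1}$, we use the vector $e$ of step $t$ in both. Let
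$$\nu_t=\Big(-2\sqrt{\lambda_t}\,(A_tA_t^\top)^{-1}A_te\,e^\top(I-\Pi_t),\ 0\Big)$$
when (8) holds at time $t$, and let $\nu_t=0$ otherwise. This vector is $\mathcal F_t$-measurable, and $\|\nu_t\|\le2\sqrt2\le3$.

**Lemma C.2 (Turning the Row Space).** There is a constant $c_1>0$ such that:

1. Every step satisfies $p_{t+1}^2\le p_t^2+C\iota/n$.
2. If $p_t\ge0.02$ and $n\delta_t^2>\Gamma$, then $p_{t+1}\le p_t$.
3. If $p_t\ge0.02$ and $n\delta_t^2\le\Gamma$, then $p_{t+1}^2\le p_t^2+\delta_t\langle u_t,\nu_t\rangle-2c_1n\delta_t^2/\Gamma$.

*Proof.* We may assume $\alpha_t>0$, and we drop the index $t$. Put $\Sigma=(AA^\top)^{1/2}$ and $V=A^\top\Sigma^{-1}$, so that $\Pi=VV^\top$. Define
$$y=V^\top e,\quad D=\alpha\Sigma^{-1},\quad \tilde U=U^A(I-\Pi),\quad \chi=\tilde Ue,\quad H=D^{-1}-U^AV .$$
Then $\|y\|=p$ and $A_{t+1}=\alpha(HV^\top-\tilde U)$. By (8), the eigenvalues of $D$ lie in $[\delta/\sqrt\Gamma,\sqrt2\,\delta]$. By (G2),
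$$\tilde U\tilde U^\top\succeq\tfrac n2I,\qquad \|\chi\|^2\le C\iota,\qquad \|U^AV\|^2\le n/4 .$$

The overlap $p_{t+1}$ is the least norm of a vector $e'$ with $A_{t+1}e'=A_{t+1}e$. For any $\phi\in\mathbb R^r$, one such vector is
$$e'=V(y-\phi)+\tilde U^\top(\tilde U\tilde U^\top)^{-1}(\chi-H\phi).$$
Its two terms are orthogonal, so
$$p_{t+1}^2\le\|y-\phi\|^2+\tfrac2n\|\chi-H\phi\|^2. \tag{9}$$

Part 1 follows by taking $\phi=0$.

In part 2 we have $\|H\|\le\frac32\sqrt n$. Taking $\phi=y/8$ gives $p_{t+1}^2\le\frac{49+9}{64}p^2+C\iota/n\le p^2$.

In part 3, take $\tau=n\delta^2/(8\Gamma)\le1/8$ and $\phi=D\chi+\tau y$. Then $\chi-H\phi=-\tau D^{-1}y+U^AV\phi$, and hence
$$\tfrac2n\|\chi-H\phi\|^2\le\tfrac12\tau p^2+\|\phi\|^2,\qquad 2\|\phi\|^2\le C\iota\delta^2+\tfrac12\tau p^2 .$$
Substituting in (9),
$$p_{t+1}^2\le p^2-2y^\top D\chi-\tau p^2+C\iota\delta^2 .$$
Here $-2y^\top D\chi=\delta\langle u,\nu\rangle$. Also $C\iota\delta^2\le\tau p^2/2$, because $p\ge0.02$ and $\Gamma\iota/n$ is small. ∎

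Let $R=4$ for the least-squares objectives and $R=K$ for arbitrary losses. Call step $t$ *inner* if $\|W_t\|\le R$, and *outer* otherwise. For the second statement of the theorem we may assume that there are no outer steps. Put
$$N=mr,\qquad b_t=N\lambda_t\alpha_t^2/4,\qquad Y_*=2rR^2 .$$

**Lemma C.3 (Size of Inner Steps).** We have $\sum_{t\text{ inner}}\min\{b_t,Y_*\}\le CK^2Y_*$.

*Proof.* Let $\omega_t=\langle U_t^B,B_t\rangle/\|B_t\|_F$, with $\omega_t=0$ if $B_t=0$. By (4) and the AM–GM inequality,
$$\|B_{t+1}\|_F^2\ge\|B_t\|_F^2-2\alpha_t|\omega_t|\|B_t\|_F+\tfrac N2\alpha_t^2\ge\Big(1-\frac{4\omega_t^2}N\Big)\|B_t\|_F^2+\tfrac N4\alpha_t^2 .$$
By (G1), $4\omega_t^2\le N$. Since $\lambda_{t+1}\ge\lambda_t$, the quantity $Y_t=\lambda_t\|B_t\|_F^2$ satisfies
$$Y_{t+1}\ge(1-4\omega_t^2/N)Y_t+b_t\ge b_t. \tag{10}$$
At an inner step, (5) and (8) give $Y_t\le Y_*$. Therefore $\bar Y_t=\min\{Y_t,2Y_*\}$ obeys
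$$\bar Y_{t+1}\ge\bar Y_t-8Y_*\omega_t^2/N+\mathbf 1\{t\text{ inner}\}\min\{b_t,Y_*\}.$$
Sum over $t$ and use $\sum_t\omega_t^2\le3nK^2$, which follows from (G1). ∎

**Progress within a task.** Call a step *exceptional* in either of two cases:

- It has $\lambda_t\le K^3$ and $k\delta_t^2>1$. Each such step at least doubles $\lambda_t$, so there are at most $C\log K$ of them.
- It is inner and $b_t>Y_*$. By Lemma C.3 there are at most $CK^2$ of these.

Call a step *regular* if it is not exceptional and $n\delta_t^2\le\Gamma$. This property is $\mathcal G_t$-measurable. Set
$$\kappa_t=|\langle\hat g_t,\nu_t\rangle|\le3,\qquad \psi_t=\max\big\{0,\ \delta_t|z_t|\kappa_t-c_1n\delta_t^2/\Gamma\big\}.$$
We claim that every task $j$ satisfies
$$\sum_{t_{j-1}\le t<t_j,\ t\text{ regular}}\psi_t\ge\frac1{200}. \tag{11}$$

At the start of the task, $\|We\|\le0.01$ and the $r$-th singular value of $W$ is at least $0.99$. So $p\le0.02$. At its end, $\|We\|\ge0.24$ and $\|W\|\le2.01$. So $p\ge0.1$.

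Let $t'$ be the last time in the task with $p_{t'}\le0.02$, and let $\mathcal I=\{t'+1,\dots,t_j-1\}$. Apply part 1 of Lemma C.2 to step $t'$ and to the exceptional steps of $\mathcal I$. Apply part 3 to the regular steps of $\mathcal I$, and part 2 to the remaining ones. This gives
$$0.0096\le CK^2\iota/n+\sum_{t\in\mathcal I\text{ regular}}\big(\delta_t\langle u_t,\nu_t\rangle-2c_1n\delta_t^2/\Gamma\big).$$
Now split $u_t$ by (3). Apply (G3) to the sequence $\delta_t\nu_t\mathbf 1\{t\text{ regular}\}$ with $\theta=c_1n/(9\Gamma)$. The last sum is then at most $\sum_{t\in\mathcal I\text{ regular}}\psi_t+C\Gamma\iota/n$, which proves (11).

**Outer steps carry little information about the row space.** For the least-squares objective, put $E=W-W_j^*$, so that $g=(B^\top E,EA^\top)$. The matrix $E(I-\Pi)=-W_j^*(I-\Pi)$ has norm at most $2$. By (5) and (8),
$$|\langle g_t,\nu_t\rangle|\le6\|B_t\|\le9\|W_t\|/\sqrt{\lambda_t}. \tag{12}$$
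At an outer step,
$$\|g_t\|\ge\|E_tA_t^\top\|\ge\sqrt{\lambda_t/2}\,(\|W_t\|-2)\ge\sqrt{\lambda_t/8}\,\|W_t\| .$$
Hence
$$\kappa_t\le26/\lambda_t\quad\text{at every outer step.} \tag{13}$$

**Regular steps with $\lambda_t>K^3$.** Maximizing over $\delta_t$ gives $\psi_t\le\Gamma z_t^2\kappa_t^2/(4c_1n)$. By (7) and (13), the outer steps contribute at most $C\Gamma Z/(nK^6)\le C$.

For the inner steps, $\delta_t^2=4b_t/(N\lambda_t^2)$ and $b_t\le Y_*$. Lemma C.3 and $R\le K$ give
$$\sum\delta_t^2\le\frac{CK^2Y_*}{NK^6}\le\frac C{nK^2}.$$
Since $\psi_t\le3\delta_t|z_t|$, Cauchy–Schwarz and (7) bound their contribution by $C$. Altogether,
$$\sum_{t\text{ regular},\ \lambda_t>K^3}\psi_t\le C. \tag{14}$$

**Regular steps with $\lambda_t\le K^3$.** Here $k\delta_t^2\le1$, so $k\delta_t^2\le2\log(\lambda_{t+1}/\lambda_t)$. These steps therefore have $k\sum\delta_t^2\le2\log(2K^3)$. By Cauchy–Schwarz they contribute at most $C\sqrt{Z\log K/n}$.

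Summing (11) over all tasks now yields
$$K/200\le C+C\sqrt{Z\log K/n}.$$
For $K\ge K_0$ this forces $Z\ge cnK^2/\log K$. Then (2) follows from (7). ∎

### C.3 Proof of Theorem 4.4

We keep the notation and events of Appendix C.2, with $R=4$, and again assume $qt_K\le nK^2$. Write $\gamma=\eta/q$, so that $a_t=\gamma s_t$. Then
$$\alpha_t=\gamma|z_t|\|g_t\|,\qquad \alpha_t\langle g_t,u_t\rangle=\alpha_t^2/\gamma .$$
Measure both $E_t$ and $E_{t+1}$ against the target of step $t$. By (6),
$$\langle E_t,\Delta_t\rangle=-\alpha_t^2/\gamma+\alpha_t^2\langle E_t,U_t^BU_t^A\rangle. \tag{15}$$
During a task, $\|E_t\|_F>0.01$. So (4) gives
$$\|E_{t+1}\|_F\ge\|E_t\|_F+\frac{\langle E_t,\Delta_t\rangle}{\|E_t\|_F}\ge\|E_t\|_F-(100/\gamma+d)\alpha_t^2 .$$
Each task lowers the residual norm from at least $0.24$ to at most $0.01$. It therefore adds at least $c\min\{\gamma,1/d\}$ to $S_t$. Throughout the last $\lfloor K/2\rfloor$ tasks,
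$$\lambda_t\ge c\,nK\min\{\gamma,1/d\}. \tag{16}$$

**Case $\gamma\le1/d$.** At an inner step of these tasks, (12) and (16) give
$$\psi_t\le\frac{\gamma z_t^2|\langle g_t,\nu_t\rangle|}{\sqrt{\lambda_t}}\le\frac{36\gamma z_t^2}{\lambda_t}\le\frac{Cz_t^2}{nK}.$$
At a regular outer step with $\lambda_t\le K^3$, (13) gives $\psi_t\le26\delta_t|z_t|/\lambda_t$. Such a step has $\lambda_{t+1}\le2\lambda_t$, so
$$k\delta_t^2/\lambda_t^2\le2(1/\lambda_t-1/\lambda_{t+1}).$$
By telescoping and Cauchy–Schwarz, these steps contribute at most $C\sqrt{Z/n}$.

Summing (11) over the last $\lfloor K/2\rfloor$ tasks and using (14),
$$cK\le1+\sqrt{Z/n}+Z/(nK).$$
For $K\ge K_0$ this forces $Z\ge cnK^2$, and (7) gives the claim.

**Case $\gamma>1/d$.** We show that the last task cannot be finished within the assumed budget. Consider $t=t_K-1$. By (16) and $r\le\sqrt K$, we have $\lambda_t\ge c\sqrt K\ge cr$.

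Since $\|W_{t+1}\|\le2.01$, inequalities (5), (8) and (10) give $b_t\le Y_{t+1}\le Cr$. Hence $d\alpha_t^2\le C$.

Next, $(I-P_t)\Delta_t=-\alpha_t(I-P_t)U_t^BA_{t+1}$. By (4) and (8), $\|\Delta_t\|_F^2\ge N\lambda_t\alpha_t^2/4$.

Substitute $E_t=E_{t+1}-\Delta_t$ in the last term of (15), and use $\|E_{t+1}\|_F\le0.01$. This gives
$$\begin{aligned}\|E_{t+1}\|_F^2-\|E_t\|_F^2&\ge\|\Delta_t\|_F^2-3d\alpha_t^2-2d\alpha_t^2\|\Delta_t\|_F\\&\ge\tfrac12\|\Delta_t\|_F^2-3d\alpha_t^2-2d^2\alpha_t^4\\&\ge\alpha_t^2\,(N\lambda_t/8-Cd).\end{aligned}$$
Because $d=(1+\rho)N$ and $\lambda_t\ge c\sqrt K$, the right side is nonnegative for $K\ge K_0$. This contradicts $\|E_{t+1}\|_F\le0.01<\|E_t\|_F$. ∎

### C.4 Proof of Theorem 4.5

Let $L_t=\lambda_t$ for methods (a) and (b), and $L_t=1$ for method (c). Let $E_t$ be the residual of the current task, and let $f_t=\frac12\|E_t\|_F^2$. We show by induction that all $t<\min\{t_K,n^2\}$ satisfy
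$$\|E_t\|_F\le0.6,\qquad \tfrac12L_tI\preceq A_tA_t^\top\preceq26L_tI,\qquad \|B_t\|^2\le18,\qquad d\eta_tL_t\le h. \tag{17}$$
At $t=0$ this follows from Assumptions 4.1 and 4.2 and from (5).

**Step 1: Gradient bounds.** Suppose (17) holds, and drop the index $t$. Let $W^*$ be the current target and $W^{*+}$ its pseudoinverse. Since $(I-P)W=0$ and $W(I-\Pi)=0$,
$$(I-P)E(I-\Pi)=-(I-P)W^*W^{*+}W^*(I-\Pi)=-(I-P)E\,W^{*+}E(I-\Pi).$$
This matrix has Frobenius norm at most $\|E\|_F^2\le0.6\|E\|_F$. Therefore
$$\|E\Pi\|_F^2+\|PE\|_F^2\ge0.64\|E\|_F^2 .$$
The $r$-th singular value of $W$ is at least $0.4$, so that of $B$ is at least $0.4/\sqrt{26L}$. From $\|g\|^2=\|EA^\top\|_F^2+\|B^\top E\|_F^2$ we obtain
$$c\,f_t/L_t\le\|g_t\|^2\le88L_tf_t. \tag{18}$$

**Step 2: Descent within a task.** Write $s_t=s_t^A+s_t^B$ for the contributions of the two factors. Given $\mathcal F_t$, they are independent centered Gaussians whose variances sum to $\|g_t\|^2$.

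Under (17), estimates (18) and (G1) give $d\alpha_t^2\le Ch^2\iota/d\le1$. Measure $f_{t+1}$ against the target of step $t$. By (4) and (6),
$$f_{t+1}\le f_t-\eta_ts_t(s_t^A+\mu s_t^B)+CdL_t\eta_t^2s_t^2 .$$
Choose $h\le1/88$ so small that the last term is at most $\eta_ts_t^2/4$. Define
$$\beta_t=\frac{\eta_t\|g_t\|^2}{f_t}\le\frac1d,\qquad \xi_t=\frac{s_t(s_t^A+\mu s_t^B)-s_t^2/2}{\|g_t\|^2},$$
and set both to zero if (17) fails or $t\ge t_K$. Under (17) we then have
$$f_{t+1}\le f_t\exp\big(-\beta_t(\xi_t+z_t^2/4)\big).$$

When $\beta_t>0$, the variable $\xi_t$ has conditional mean at least $1/2$, and $|\xi_t|$ is at most $C$ times a $\chi_2^2$ variable. So there is $c_2>0$ with
$$\mathbb E[\exp(-\theta(\xi_t-1/4))\mid\mathcal F_t]\le1\qquad\text{for }0\le\theta\le c_2 .$$
Take $\theta=c_2d\beta_t$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$, every interval $\mathcal I$ of times up to $n^2$ has $\sum_{t\in\mathcal I}\beta_t(\xi_t-1/4)\ge-C\iota/d$.

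Consequently, if (17) holds at all times before $t$, and $t_{j-1}\le t\le t_j$, the loss of task $j$ satisfies
$$f_t\le\tfrac12(0.51)^2\exp\Big(\frac{C\iota}d-\frac14\sum_{s=t_{j-1}}^{t-1}\beta_s(1+z_s^2)\Big). \tag{19}$$
Before the task ends, $f_t>\frac12(0.01)^2$. The sum in (19) is then at most $8\log51+C\iota/d$, and the final step adds at most $C\iota/d$. So the sum never exceeds $40$.

Now $\eta_ts_t^2=\beta_tz_t^2f_t\le\beta_tz_t^2$, and (18) gives $\beta_t\ge c\eta_t/L_t$. Over the steps taken so far in any one task,
$$\sum\eta_ts_t^2\le40,\qquad \sum\eta_t/L_t\le C. \tag{20}$$

**Step 3: Closing the induction.** Suppose (17) holds before time $t$. The bound $\|E_t\|_F\le0.6$ follows from (19), and a new task starts with residual norm at most $0.51$. The first bound in (20) controls $\lambda_t$:

- For (a), $\lambda_t\le1+40Kk/(nK)\le41$. So $d\eta_tL_t\le82/\sqrt K\le h$.
- For (b), $\log(\lambda_{t+1}/\lambda_t)\le\eta_ts_t^2\log K/(320K)$ at every step, which gives $\lambda_t\le K^{1/8}$. So $d\eta_tL_t\le K^{-1/4}\log K\le h$.
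- For (c), $\lambda_t\le41K$ and $d\eta_tL_t=h$.

Apply Proposition 3.1 with $\Gamma=26$. For (a) and (b), it gives $\frac12\lambda_tI\preceq M_t^{(1)}\preceq3\lambda_tI$.

For (c), the drift vanishes and the error term is at most $CK\sqrt{\iota/n}\le1/2$. Assumption 4.1 and (5) give $I\preceq M_0^{(\rho)}\preceq7I$.

In all three cases, therefore, $\frac12L_tI\preceq M_t^{(\mu)}\preceq8L_tI$, and so $A_tA_t^\top\succeq\frac12L_tI$. Since $\|W_t\|\le3$, inequality (5) gives $\|B_t\|^2\le18$. Finally, $\|A_t\|^2\le8L_t+18\le26L_t$. This proves (17) at time $t$.

**Step 4: Counting steps.** For methods (a), (b) and (c), the ratio $\eta_t/L_t$ is at least
$$\frac1{41nK},\qquad \frac{\log K}{320nK},\qquad \frac hd,$$
respectively. By the second bound in (20), each task takes at most $CnK$, $CnK/\log K$ and $Crn$ steps. Multiplying by $K$ gives the stated bounds for $\min\{t_K,n^2\}$. All three are smaller than $n^2$ by Assumption 4.2, so they hold for $t_K$. ∎
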